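# The Precision Cost of Encoding Logic Programs as Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hölldobler, Kalinke and Störr approximate the semantics of an acyclic logic program $\mathcal P$ by a recurrent network. They encode interpretations as real numbers so that the meaning function $T_{\mathcal P}$ becomes a contraction for the Euclidean distance, and they spend two bits of precision on each atom. We ask how many atoms per bit can be stored if $d$ real valued units are available. Without the contraction requirement every rate below $d$ is possible. We prove that an encoding adapted to one program still reaches rates arbitrarily close to $\lfloor d/2\rfloor$, whereas the best rate of an encoding serving all programs is $d^{1/3}$, up to a factor $O((\log d)^{1/3})$. The drop occurs as early as it can: two programs of five clauses each, which differ in one symbol, already limit the rate to $d^{1/3+o(1)}$. An encoding which serves all programs and represents an interpretation by the sum of the codes of its atoms has rate at most 2, whatever the number of units.

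**Keywords:** Recurrent Neural Networks, Logic Programs, Contractions, Distributed Representations, Metric Embeddings.

## 1. Introduction

A first order interpretation assigns truth values to infinitely many atoms, while a neural network has finitely many units. A network which holds an interpretation must therefore pack many atoms into each unit, and the accuracy of the units decides how many of them can be read back. One expects that adding units relaxes the demand on their accuracy in proportion. This article examines whether that is so when the network must also keep its errors from growing.

The setting is due to Hölldobler, Kalinke and Störr [12]. Given an injective level mapping $\|\ \|$, they represent an interpretation $I$ by $R(I)=\sum_{A\in I}4^{-\|A\|}$. Under $R$ the meaning function of every program which is acyclic with respect to $\|\ \|$ becomes a contraction. Hence the errors of an approximating network stay small during the iteration. This is one of their reasons for using base 4, and they remark that any other encoding which yields Euclidean contractions could take the place of $R$. As future work they propose fixed-length distributed representations. The approximation theorem was later extended to larger classes of programs [11], and Bader, Hitzler, Hölldobler and Witzel [5, 6] distributed the atoms over several units in order to gain precision.

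Related questions have been studied in metric geometry. Banakh, Nowak and Strobin [8] realize systems of contractions of a doubling ultrametric space by contractions of the real line, after raising the metric to a sufficiently high power. In Hilbert space they do so isometrically. They do not consider the trade-off between the power and the dimension. There is also work on embeddings of ultrametrics which have distortion close to 1 [1, 10] or approximately preserve the order of distances [3], and on the dimension of nearly ultrametric subsets of $\mathbb R^d$ [15]. We are not aware of any result that determines what the contraction property costs.

How many atoms per bit of precision can $d$ units hold if meaning functions are to become contractions? Does it help to know the program in advance? Does it help to know that the network will only switch between two given programs? Call the number of atoms per bit the *rate* of an encoding. Our answers for $d\ge2$ are as follows, where $c$ and $C$ are positive absolute constants.

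| Programs to be contracted | Supremum of the rates with $d$ units |
|---|---|
| none | $d$ |
| any one program | between $\lfloor d/2\rfloor$ and $d$ |
| two programs, in the worst case | between $c\,d^{1/3}$ and $C\,d^{1/3}(\log d)^{4/3}$ |
| all programs | between $c\,d^{1/3}$ and $C\,d^{1/3}(\log d)^{1/3}$ |
| all programs, codes formed by summation | at most 2 |

The construction with rate $c\,d^{1/3}$ follows known methods of dimension reduction. The main contributions are the upper bounds, in particular the one for two programs, and the construction for one program.

Section 2 fixes notation, and Section 3 defines the rate and relates it to recurrent networks. Section 4 treats single units and sums of codes. Sections 5, 6 and 7 deal with all programs, one program and two programs respectively. Section 8 discusses the scope of the results. All proofs are collected in the appendix.

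## 2. Preliminaries

### 2.1. Logic Programs

We use the terminology of [12]. Fix a finite alphabet with an infinite Herbrand base $B$, and an injective level mapping. Renumbering the levels in their order does not affect acyclicity, so we assume that $B=\{A_1,A_2,\dots\}$ and $\|A_n\|=n$. For interpretations $I,J\subseteq B$ let $\ell(I,J)$ be the least level of an atom on which they differ, with $\ell(I,I)=\infty$. The metric used in [12] is $2^{-\ell(I,J)}$.

For a program $\mathcal P$, the set $T_{\mathcal P}(I)$ consists of the heads of those ground instances of clauses whose bodies are true in $I$. We call $\mathcal P$ *acyclic* if in each ground instance the head has a higher level than all atoms in the body. The word always refers to the fixed level mapping. For acyclic $\mathcal P$ we have

$$\ell(T_{\mathcal P}(I),T_{\mathcal P}(J))\ \ge\ \ell(I,J)+1, \tag{1}$$

and $T_{\mathcal P}$ has a unique fixed point $M_{\mathcal P}$ [12, Section 3].

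### 2.2. Euclidean Spaces

We write $|x|$ for the Euclidean norm, $\langle x,y\rangle$ for the inner product and $e_0,\dots,e_{d-1}$ for the standard basis of $\mathbb R^d$. Logarithms are binary. The following two theorems are known.

**Theorem 1.** (Alon [2]) *There is a constant $c_0>0$ with the following property. If $n^{-1/2}\le\varepsilon<1/4$ and $\mathbb R^d$ contains $n$ unit vectors whose pairwise inner products have absolute value at most $\varepsilon$, then*
$$d\ \ge\ \frac{c_0\log n}{\varepsilon^2\log(1/\varepsilon)}.$$

**Theorem 2.** (Johnson and Lindenstrauss [13], inner product form) *There is a constant $c_1$ with the following property. Let $x_1,\dots,x_n$, $n\ge2$, be vectors of norm at most 1 in a Hilbert space, $0<\eta<1/4$ and $d\ge c_1\eta^{-2}\log n$. Then there are $y_1,\dots,y_n\in\mathbb R^d$ with $|\langle y_i,y_j\rangle-\langle x_i,x_j\rangle|\le\eta$ for all $i,j$.*

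We also need the standard estimate for spherical caps [7, Lemma 2.2]. If $|x|,|y|\le1$ and $O$ is a uniformly random orthogonal $d\times d$ matrix, then

$$\Pr\big[\,|\langle Ox,y\rangle|>t\,\big]\ \le\ 2\exp(-dt^2/2). \tag{2}$$

Finally, by Kirszbraun's theorem [14], a Lipschitz mapping from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same Lipschitz constant.

## 3. Mapping Interpretations to Real Vectors

**Definition 1.** An *encoding of width $d$* is an injective mapping $E:2^B\to\mathbb R^d$. Its values are called *codes*. It has *rate* $\kappa>0$ if there are constants $\alpha,\beta>0$ such that for all $I\ne J$

$$\alpha\,2^{-\ell(I,J)/\kappa}\ \le\ |E(I)-E(J)|\ \le\ \beta\,2^{-\ell(I,J)/\kappa}. \tag{3}$$

Proposition 3 of [12] says that $R$ has rate $1/2$. In general, $N/\kappa+O(1)$ bits of accuracy are necessary and sufficient to read the first $N$ atoms off a code. The $2^n$ subsets of $\{A_1,\dots,A_n\}$ have codes in a fixed bounded set at mutual distance at least $\alpha2^{-n/\kappa}$. Comparing volumes gives $\kappa\le d$.

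**Definition 2.** An encoding $E$ *contracts* a program $\mathcal P$ if there is $\mu<1$ such that
$$|E(T_{\mathcal P}(I))-E(T_{\mathcal P}(J))|\ \le\ \mu\,|E(I)-E(J)|$$
for all $I,J$. It is *universal* if it contracts every acyclic program.

The argument behind Theorem 4 of [12] carries over to such encodings, and the rate determines the accuracy it asks for.

**Proposition 1.** *Let $E$ have rate $\kappa$ and contract the acyclic program $\mathcal P$. There are a contraction $f_{\mathcal P}$ of $\mathbb R^d$ with $f_{\mathcal P}\circ E=E\circ T_{\mathcal P}$, a closed ball $Z$ containing all codes, and a constant $\varepsilon_0>0$ such that the following holds for every $N$. If $\tilde f:Z\to\mathbb R^d$ differs from $f_{\mathcal P}$ by at most $\varepsilon_02^{-N/\kappa}$, then $\tilde f(Z)\subseteq Z$. Moreover, for all large $n$ and all $z\in Z$, every code nearest to $\tilde f^n(z)$ represents an interpretation that agrees with $M_{\mathcal P}$ on $A_1,\dots,A_N$.*

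By Funahashi's theorem [9], $\tilde f$ can be taken to be a 3-layered sigmoidal network with $d$ input and $d$ output units.

The obvious way to use $d$ units, in the spirit of [5, 6], is to deal out the atoms in turn. For $0<\lambda<2^{-1/d}$ let
$$R_{d,\lambda}(I)=\sum_{A_n\in I}\lambda^n e_{n\bmod d}.$$

**Proposition 2.** *Let $s=(1+\lambda^2+\dots+\lambda^{2d-2})^{1/2}$. For all $I\neq J$,*
$$\frac{1-2\lambda^d}{1-\lambda^d}\,\lambda^{\ell(I,J)}\ \le\ |R_{d,\lambda}(I)-R_{d,\lambda}(J)|\ \le\ \frac{s}{1-\lambda^d}\,\lambda^{\ell(I,J)}.$$
*Hence $R_{d,\lambda}$ has rate $1/\log(1/\lambda)$, and it is universal if $\lambda s+2\lambda^d<1$.*

Thus every rate below $d$ occurs. But take $\lambda^d=1/4$, so that each unit works in base 4, and consider the program
$$A_2\leftarrow A_1,\quad A_3\leftarrow A_1,\quad\dots,\quad A_{d+1}\leftarrow A_1 .$$
The codes of $\emptyset$ and $\{A_1\}$ have distance $\lambda$. After one step their distance is at least $\lambda\sqrt d/4$. For large $d$ the contraction is lost, and we have to look at other encodings.

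## 4. Single Units and Sums of Codes

For an encoding $E$ and $n\ge1$ put
$$D_n=\sup\{\,|E(U)-E(V)|^2 : U,V\text{ finite},\ \ell(U,V)>n\,\}.$$
These numbers are positive and do not increase with $n$. A program can use one atom to choose between two finite interpretations which differ only on higher levels. Therefore a universal encoding has to respect the order of the distances.

**Proposition 3.** *If $E$ is universal and $\ell(I,J)=n$, then $|E(I)-E(J)|^2\ge D_n$.*

Distributed representations such as those of [17] commonly represent a set by superposition. Call $E$ *additive* if there are vectors $v_n$ with $E(I)=\sum_{A_n\in I}v_n$ for all finite $I$.

**Proposition 4.**

*(a) The supremum of the rates of universal encodings of width 1 is $1/\log3$.*

*(b) The supremum of the rates of additive universal encodings, taken over all widths, is 2.*

So superposition improves the rate of $R$ by a factor of at most four, however many units are used.

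## 5. Contracting All Programs

From now on let $d\ge2$. Let $k$ be the least integer with $k\ge5$ and $c_0k^3>d\log k$, and put
$$L=2k+1=O\big((d\log d)^{1/3}\big).$$
For $\Phi:\{0,1\}^L\to\mathbb R^d$ and $1\le j\le L$, let $\mathrm{lo}_j(\Phi)$ and $\mathrm{hi}_j(\Phi)$ be the least and the greatest value of $|\Phi(x)-\Phi(y)|^2$ over all words $x,y$ whose first difference is at position $j$. In a space of unrestricted dimension these two numbers can coincide for every $j$. In $\mathbb R^d$ they cannot even be close.

**Proposition 5.** *Every mapping $\Phi:\{0,1\}^L\to\mathbb R^d$ satisfies*
$$\sum_{j=1}^{L-1}\big(\mathrm{hi}_j(\Phi)-\mathrm{lo}_j(\Phi)\big)\ \ge\ \mathrm{lo}_L(\Phi).$$

The idea is to apply Theorem 1 to the vectors by which $\Phi$ changes when the last letter is flipped. If the left side is small, exponentially many of these vectors are nearly orthogonal, even though the points $\Phi(x)$ need not be nearly equidistant. For a universal encoding the sum telescopes by Proposition 3.

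**Theorem 3.** *Every universal encoding of width $d$ satisfies $D_{n+L}\le D_n/2$ for all $n\geq 1$. If it has rate $\kappa$, then $\kappa\le2L=O((d\log d)^{1/3})$.*

The first assertion assumes neither (3) nor continuity, and its proof uses only finite ground programs. The exponent $1/3$ is optimal.

**Theorem 4.** *There is a constant $c_2$ such that for every integer $\kappa\ge1$ and every $d\ge c_2\kappa^3$ there is an encoding of width $d$ and rate $\kappa$ which contracts every acyclic program with the factor $2^{-1/(2\kappa)}$.*

Together with $R$ for small $d$, this gives universal encodings of rate at least $c\,d^{1/3}$ for all $d$. The proof embeds the ultrametric $2^{-\ell/\kappa}$ with distortion $1+O(1/\kappa)$. Embeddings of this kind are known for general doubling ultrametrics; see [10, Section 1.1] and [1]. We give a direct construction which loses no logarithmic factor.

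## 6. Contracting One Program

A recurrent network usually runs a single program, so Theorem 3 may seem to ask too much of the encoding. For a single program the obstruction does disappear.

**Theorem 5.** *Let $\mathcal P$ be an acyclic program and $\kappa<\lfloor d/2\rfloor$. There is an encoding of width $d$ and rate greater than $\kappa$ which contracts $\mathcal P$.*

Under $R_{d,\lambda}$ some power $T_{\mathcal P}^Q$ is a contraction. The classical construction of an adapted metric would now store weighted codes of $I,T_{\mathcal P}(I),\dots,T_{\mathcal P}^{Q-1}(I)$ side by side. As $Q$ is at least of the order of the rate, this gives no more than a rate of order $\sqrt d$.

We store only two interpretations: the present one, and the one which will be reached at the next tick of a clock of period $Q$. The weight of the first falls quickly between ticks and is restored at each tick. The increase is paid for by the second, which jumps $Q$ steps ahead at that moment. No clock can keep running at the fixed point. We therefore give each block of levels its own clock, which stops when the block and all lower levels have settled.

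## 7. Contracting Two Programs

For $a\in\{0,1\}$ let $\mathcal P_a$ be the following program, where $G$ abbreviates the term $\mathit{gate}(X,Y,H)$, the symbols $0,1,2,3$ are constants, and $s,r_0,r_1$ are unary function symbols.

$$\begin{aligned}
p(G)&\leftarrow \mathit{ctl}(0,G,H,0),\\
p(G)&\leftarrow \mathit{ctl}(1,G,H,0),\ p(X),\\
p(G)&\leftarrow \mathit{ctl}(2,G,H,0),\ \neg p(X),\\
p(G)&\leftarrow \mathit{ctl}(3,G,H,0),\ p(Y),\\
\mathit{ctl}(U,Z,s(V),W)&\leftarrow \mathit{ctl}(U,Z,V,r_a(W)).
\end{aligned}$$

The first four clauses describe gates whose function is selected by control atoms. The last clause descends one step in a binary tree of such selections, along the branch $a$.

For integers $q,h\ge1$ define terms by $z_n=0$ for $n\le0$ and
$$z_n=\mathit{gate}(z_{n-1},z_{n^*},s^h(0)),\qquad n^*=n-1-q\,2^{(n-1)\bmod q},$$
for $1\le n\le h$. We call $p(z_1),\dots,p(z_h)$ the *$(q,h)$-chain*, and we refer to $p(z_n)$ as *gate $n$*.

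**Proposition 6.** *There is a bijective level mapping with respect to which $\mathcal P_0$ and $\mathcal P_1$ are acyclic, and such that for every $q$ there are arbitrarily large $h$ for which the atoms of the $(q,h)$-chain have consecutive levels.*

Fix this level mapping and an encoding $E$ of width $d$ which contracts both programs. Put $q=\lceil\log 2L\rceil$ and fix a $(q,h)$-chain.

A *setting* is a partial mapping from $\{1,\dots,h\}$ to $\{0,1,2,3\}$. A *plan* $\pi$ of depth $t\le h$ assigns a setting $\pi(w)$ to every binary word $w$ of length less than $t$. It is represented by the set $C_\pi$ of all atoms
$$\mathit{ctl}\big(u,\ z_n,\ s^{h-i}(0),\ r_{w_1}(\cdots r_{w_i}(0)\cdots)\big)$$
with $0\le i<t$ and $\pi(w_1\dots w_i)(n)=u$.

**Definition 3.** Let $o\ge0$ be a multiple of $q$, and let $\pi$ be a plan of depth $t$ with $t+o+Lq\le h$. The mapping
$$\Phi:\{0,1\}^L\to\mathbb R^d,\qquad\Phi(x)=E\big(C_\pi\cup\{p(z_{o+jq}):x_j=1\}\big),$$
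is a *cube at offset $o$*.

A suitable sequence of $3q$ applications of the two programs selects one position of a cube and uses its value to choose between two prescribed points of another cube. In this way the greatest distances in one cube become lower bounds for the least distances in a cube at a slightly smaller offset.

**Proposition 7.** *Let $\Phi$ be a cube at offset $o$, let $\sigma\in\{0,L\}$, and suppose $o\ge(3+\sigma)q$. There is a cube $\Phi'$ at offset $o-(3+\sigma)q$ such that $\mathrm{lo}_j(\Phi')\ge\mathrm{hi}_i(\Phi)$ for all positions $i,j$ with $i\ge j-\sigma$.*

By Proposition 5 each such step gains a definite amount. Squared distances must then double at regular intervals along the chain, and this limits the rate.

**Theorem 6.** *With the level mapping of Proposition 6, every encoding of width $d$ and rate $\kappa$ which contracts $\mathcal P_0$ and $\mathcal P_1$ satisfies*
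$$\kappa\ \le\ 8L\lceil\log2L\rceil\ =\ O\big(d^{1/3}(\log d)^{4/3}\big).$$

Let $\kappa_m(d)$ be the supremum of all $\kappa$ such that, for every alphabet and level mapping, any $m$ acyclic programs are contracted by a common encoding of width $d$ and rate at least $\kappa$. Theorems 4, 5 and 6 give:

**Corollary 1.** *We have $\lfloor d/2\rfloor\le\kappa_1(d)\le d$, and $\kappa_m(d)=d^{1/3+o(1)}$ for every $m\ge2$.*

## 8. Discussion and Future Work

Suppose that a network has to switch between acyclic programs while keeping its representation of interpretations, and that each program is to act as a Euclidean contraction. In the worst case, reducing the number of bits per atom by a factor $K$ then takes $K^{3+o(1)}$ units. For a single program $O(K)$ units suffice. A similar contrast is known in linear algebra: one stable matrix is a contraction for some inner product, but a jointly stable family need not be [4].

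The proofs of the upper bounds use only that the encoded meaning functions do not increase distances. This property passes to pointwise limits. The bounds therefore apply whenever the encoded programs can be approximated arbitrarily well by networks with Euclidean Lipschitz constant at most 1, such as those obtained by restricting spectral norms as in [16]. Every norm given by an inner product is covered, since a linear change of coordinates can be absorbed into $E$.

Other norms behave differently. For the maximum norm, Proposition 2 holds with $s=1$, by the same proof. If $\lambda^d=1/(4d)$, then $\lambda\le4^{-1/d}\le1-3/(4d)$, so $\lambda+2\lambda^d<1$. Hence in that norm $R_{d,\lambda}$ is universal and has rate $d/\log(4d)$. The choice of norm makes no difference for the single unit of [12], but it matters greatly for distributed representations.

Some questions remain. The factor $(\log d)^{1/3}$ in Theorem 3 comes from the factor $\log(1/\varepsilon)$ in Theorem 1, and we do not know whether it can be removed. Theorem 6 uses both inequalities in (3). We do not know how much can be gained for two programs if only the lower one is required. Finally, the rate is an asymptotic quantity, and our constructions are not meant for practical use. The encoding of Theorem 4 is obtained by random choices. That of Theorem 5 has large constants, and computing it involves running the program. It would be useful to have easily computed encodings with comparable rates.

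## Appendix

**Proof of Proposition 1:** Let $f_{\mathcal P}$ be a Kirszbraun extension of $E\circ T_{\mathcal P}\circ E^{-1}$, with Lipschitz constant $\mu<1$. It fixes $z^*=E(M_{\mathcal P})$. Let $Z$ be a ball around $z^*$ of radius $r\ge\alpha$ which contains all codes, and put $\varepsilon_0=(1-\mu)\alpha/4$. For $z\in Z$ we have
$$|\tilde f(z)-z^*|\le\mu|z-z^*|+\varepsilon_02^{-N/\kappa}\le r.$$
By induction $|\tilde f^n(z)-z^*|\le\mu^nr+\frac\alpha42^{-N/\kappa}$, which is less than $\frac\alpha22^{-N/\kappa}$ for large $n$. The set of codes is compact by (3), so nearest codes exist. A nearest code $E(I)$ is at most as far from $\tilde f^n(z)$ as $z^*$ is. Hence $|E(I)-z^*|<\alpha2^{-N/\kappa}$, and (3) gives $\ell(I,M_{\mathcal P})>N$. □

**Proof of Proposition 2:** Let $\ell=\ell(I,J)$. For $0\le i<d$, coordinate $(\ell+i)\bmod d$ of the difference has absolute value at most $\lambda^{\ell+i}/(1-\lambda^d)$. Coordinate $\ell\bmod d$ has absolute value at least $\lambda^\ell-\lambda^{\ell+d}/(1-\lambda^d)$. This gives both inequalities. By (1), an acyclic program multiplies distances between codes by at most $\lambda s/(1-2\lambda^d)$. □

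**Proof of Proposition 3:** Let $U,V$ be finite with $\ell(U,V)>n$. Form the program consisting of the facts $A$ for $A\in U\cap V$, the clauses $A\leftarrow A_n$ for $A\in U\setminus V$, and the clauses $A\leftarrow\neg A_n$ for $A\in V\setminus U$. It is acyclic. Its meaning function has value $U$ if $A_n$ is true and value $V$ otherwise, so it maps $\{I,J\}$ onto $\{U,V\}$. Hence $|E(U)-E(V)|\le|E(I)-E(J)|$. □

**Proof of Proposition 4:** (a) For $d=1$, Proposition 2 gives a universal encoding for every $\lambda<1/3$.

Conversely, let $E$ be universal of width 1 and rate $\kappa$. For $u\in\{0,1\}^n$ let $S_u$ be the set of codes of the finite interpretations whose truth values on $A_1,\dots,A_n$ are given by $u$. Let $s_n$ be the least diameter of these sets. The sets $S_{u0}$ and $S_{u1}$ have diameter at most $\sqrt{D_{n+1}}$. By Proposition 3 their distance is at least $\sqrt{D_{n+1}}>0$. So neither has a point between two points of the other, and one lies to the left of the other. Consequently
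$$s_n\ge2s_{n+1}+\sqrt{D_{n+1}}\ge3s_{n+1}.$$
Since $s_n\ge\alpha2^{-(n+1)/\kappa}$ for all $n$, we obtain $2^{1/\kappa}\ge3$.

(b) If $\lambda<2^{-1/2}$, then $\lambda s\le\lambda/\sqrt{1-\lambda^2}<1$, so $R_{d,\lambda}$ is universal for large $d$. This yields every rate below 2.

Conversely, let $E$ be additive and universal, and let $N>n$. The mean of $|\sum_{i=n+1}^N\pm v_i|^2$ over all choices of signs is $\sum_{i=n+1}^N|v_i|^2$. Each signed sum has the form $E(U)-E(V)$ with $U,V$ finite and $\ell(U,V)>n$. Applying Proposition 3 to $\{A_n\}$ and $\emptyset$ gives
$$|v_n|^2\ge D_n\ge t_n,\qquad\text{where } t_n=\sum_{i>n}|v_i|^2.$$
Thus $t_{n-1}\ge2t_n$, and $|v_n|^2\le t_{n-1}=O(2^{-n})$. By (3) the rate is at most 2. □

**Proof of Proposition 5:** Put $g=\mathrm{lo}_L(\Phi)$ and suppose that the sum is less than $g$. Then $g>0$, and at least $k$ of the $2k$ summands are at most $g/k$. Choose $k$ such positions. For each of the $2^k$ words $u\in\{0,1\}^{2k}$ which vanish outside these positions let
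$$y_u=\Phi(u1)-\Phi(u0).$$
Then $|y_u|^2\ge g$. Two distinct such words $u,v$ first differ at a chosen position $j$, and
$$2\langle y_u,y_v\rangle=|\Phi(u1)-\Phi(v0)|^2+|\Phi(u0)-\Phi(v1)|^2-|\Phi(u1)-\Phi(v1)|^2-|\Phi(u0)-\Phi(v0)|^2 .$$
All four squares lie between $\mathrm{lo}_j(\Phi)$ and $\mathrm{hi}_j(\Phi)$. Hence $|\langle y_u,y_v\rangle|\le g/k$.

After normalization we have $2^k$ unit vectors with pairwise inner products at most $1/k$ in absolute value. Since $k\ge5$, we have $2^{-k/2}\le1/k<1/4$. Theorem 1 gives $d\ge c_0k^3/\log k$, contrary to the choice of $k$. □

**Proof of Theorem 3:** Let $\Phi(x)=E(\{A_{n+j}:x_j=1\})$. By definition $\mathrm{hi}_j(\Phi)\le D_{n+j-1}$. By Proposition 3 all $D_i$ are finite and $\mathrm{lo}_j(\Phi)\ge D_{n+j}$. Proposition 5 yields
$$D_{n+L}\ \le\ \sum_{j=1}^{L-1}(D_{n+j-1}-D_{n+j})\ \le\ D_n-D_{n+L}.$$
This is the first assertion, and it implies $D_n=O(2^{-n/L})$. If $E$ has rate $\kappa$, then $D_n\ge\alpha^22^{-2(n+1)/\kappa}$, and $\kappa\le2L$ follows. □

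**Proof of Theorem 4:** Put $\lambda=2^{-1/\kappa}$, $\eta=1/(384\kappa)$ and $\Sigma=\{0,1\}^\kappa$. Take $c_2=384^2\max(c_1,10)$, so that $d\ge\max(c_1,10)\,\kappa/\eta^2$.

*One block.* Take orthonormal vectors $b_w$ indexed by binary words, and for $x\in\Sigma$ let
$$\psi_0(x)=\sum_{i=1}^\kappa(\lambda^{2i-2}-\lambda^{2i})^{1/2}\,b_{x_1\dots x_i}.$$
If the longest common prefix of $x$ and $y$ has length $r$, then $\langle\psi_0(x),\psi_0(y)\rangle=1-\lambda^{2r}$. For $x=y$ this is $3/4$. Theorem 2 gives $\psi:\Sigma\to\mathbb R^d$ with
$$\big|\langle\psi(x),\psi(y)\rangle-(1-\lambda^{2r})\big|\le\eta. \tag{A1}$$
In particular $|\psi(x)|\le1$.

*Rotations.* Regard the finite words over $\Sigma$ as the nodes of a tree. We choose an orthogonal matrix $O_u$ for each node $u$ such that
$$|\langle O_u\psi(x),O_v\psi(y)\rangle|\le\eta t \tag{A2}$$
for all $x,y\in\Sigma$ and all nodes $u,v$ at tree distance $t\ge1$. Enumerate the nodes and choose the matrices one at a time. At most $4^{\kappa t}$ nodes have distance $t$ from the current node. By (2), a random matrix violates (A2) for some earlier node with probability at most
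$$\sum_{t\ge1}4^{\kappa t}\,4^\kappa\cdot2\exp(-d\eta^2t^2/2)\ \le\ \sum_{t\ge1}\big(32\exp(-5)\big)^{\kappa t}\ <\ 1 .$$
So a suitable matrix exists at every step.

*The encoding.* Cut the sequence of truth values of $I$ into blocks $x^0,x^1,\ldots\in\Sigma$ and put
$$E(I)=\sum_{i\ge0}2^{-i}\,O_{x^0\dots x^{i-1}}\,\psi(x^i).$$
Let $J\ne I$ have the blocks $y^0,y^1,\dots$, and write $\ell(I,J)-1=j\kappa+r$ with $0\le r<\kappa$. Put $u_i=x^0\dots x^{j+i-1}$ and $v_i=y^0\dots y^{j+i-1}$. Then
$$2^j\big(E(I)-E(J)\big)=\sum_{i\ge0}2^{-i}\big(O_{u_i}\psi(x^{j+i})-O_{v_i}\psi(y^{j+i})\big).$$
We have $u_0=v_0$, and apart from this the nodes are distinct. Nodes with indices $i$ and $i'$ have distance at most $i+i'$. Expand the squared norm, using (A1) for terms with the same node and (A2) for the others. The main terms add up to
$$2\cdot\tfrac34\sum_{i\ge0}4^{-i}-2(1-\lambda^{2r})=2\lambda^{2r}>\tfrac12 .$$
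The errors add up to at most $4\eta\sum_{i,i'\ge0}2^{-i-i'}(1+i+i')=48\eta$. As $96\eta=1/(4\kappa)$, we get
$$1-\frac1{4\kappa}\ \le\ \frac{|E(I)-E(J)|^2}{2\lambda^{2\ell(I,J)-2}}\ \le\ 1+\frac1{4\kappa}.$$
Hence $E$ is an encoding of rate $\kappa$. By (1), an acyclic program multiplies squared distances by at most
$$\lambda^2\,\frac{4\kappa+1}{4\kappa-1}\ \le\ \lambda^2\exp\Big(\frac2{3\kappa}\Big)\ <\ \lambda ,$$
where we used $2/3<\ln2$. □

**Proof of Theorem 5:** Write $T=T_{\mathcal P}$ and $m=\lfloor d/2\rfloor$. Choose $\kappa'>0$ with $\kappa<\kappa'<m$, and put $\lambda=2^{-1/\kappa'}$. We construct an encoding into $\mathbb R^m\times\mathbb R^m\subseteq\mathbb R^d$.

Let $W$ be a large integer. For $j\ge0$, *block $j$* consists of the levels $jW+1,\dots,(j+1)W$. Let
$$\gamma_j(I)=(1-\lambda)\sum_{\substack{1\le n\le W\\A_{jW+n}\in I}}\lambda^ne_{n\bmod m}\ \in\mathbb R^m,$$
so that $|\gamma_j(I)|\le1$. By Proposition 2 and (1) there is $K\ge1$, depending only on $m$ and $\lambda$, with the following property. If $\ell(I,J)$ lies in block $j$, then the numbers $\Delta_t=|\gamma_j(T^tI)-\gamma_j(T^tJ)|$ satisfy
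$$\Delta_0\ge\lambda^W/K,\qquad\Delta_t\le K\lambda^t\Delta_0\quad(t\ge0). \tag{A3}$$
Fix an integer $Q\ge2$ with $K\lambda^Q\le1/4$, and assume $W\ge Q$.

*Clocks.* Let $\tau_j(I)$ be the least $t\ge0$ with $\ell(T^tI,M_{\mathcal P})>(j+1)W$. By (1) it exists, depends only on the first $(j+1)W$ atoms of $I$, and satisfies
$$\tau_j(TI)=\max(\tau_j(I)-1,0).$$
If $\ell(I,J)>jW$, then $T^WI$ and $T^WJ$ agree on the first $(j+1)W$ atoms and so have the same value of $\tau_j$. It follows that $\tau_j(I)$ and $\tau_j(J)$ are either equal or both at most $W$.

*The code of a block.* Fix a unit vector $e\in\mathbb R^m\times\mathbb R^m$. With $\theta=\tau_j(I)\bmod Q$ put
$$G_j(I)=\Big((2K)^{\theta-Q}\gamma_j(I),\ \ 2^{\theta/Q}\gamma_j(T^\theta I)\Big),\qquad H_j(I)=G_j(I)+13\min(\tau_j(I),W)^2\,e .$$
Then $|G_j(I)|\le3$ and $|H_j(I)|\le16W^2$. Moreover, $H_j(I)$ depends only on the first $(j+1)W$ atoms of $I$.

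Put $\delta=(2K)^{-Q-1}\lambda^W$ and $\eta=1/(32W^2)$. Let $\ell(I,J)$ lie in block $j$, and write $\rho=|H_j(I)-H_j(J)|$ and $\rho'=|H_j(TI)-H_j(TJ)|$. We claim that
$$\delta\le\rho\le1/\eta\qquad\text{and}\qquad\rho'\le(1-\eta)\rho. \tag{A4}$$
The bound $\rho\le1/\eta$ follows from $|H_j|\le16W^2$. For the other two bounds there are two cases.

(i) The clocks of $I$ and $J$ show different values $s<t\le W$. Since $(t-1)^2-\max(s-1,0)^2\le t^2-s^2-1$, we have
$$\rho\ge13(t^2-s^2)-6,\qquad\rho'\le13(t^2-s^2-1)+6 .$$
So $\rho\ge7\ge\delta$ and $\rho'\le\rho-1\le(1-\eta)\rho$.

(ii) The clocks show the same value. This value is positive, because $I$ and $J$ differ in block $j$. Let $\theta$ be its residue modulo $Q$. The multiples of $e$ cancel both before and after the step, and $\rho\ge(2K)^{-Q}\Delta_0\ge\delta$. As $2^{-1/Q}\le1-1/(2Q)\le1-\eta$, it suffices to show that $\rho'\le2^{-1/Q}\rho$.

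(iia) $\theta\ge1$. Before the step, the two components of the difference have the norms $(2K)^{\theta-Q}\Delta_0$ and $2^{\theta/Q}\Delta_\theta$. After the step they have the norms $(2K)^{\theta-1-Q}\Delta_1$ and $2^{(\theta-1)/Q}\Delta_\theta$. By (A3) the first is at least halved. The second is multiplied by $2^{-1/Q}$.

(iib) $\theta=0$. Here $\rho\ge\Delta_0$. After the step the residue is $Q-1$, and the components have the norms $\Delta_1/(2K)$ and $2^{(Q-1)/Q}\Delta_Q$. By (A3) and the choice of $Q$, both are at most $\Delta_0/2$. So $\rho'\le\rho/\sqrt2\le2^{-1/Q}\rho$.

This proves (A4).

*The encoding.* Put $\zeta=\eta^2\delta/8$ and $E(I)=\sum_{i\ge0}\zeta^iH_i(I)$. Let $\ell(I,J)$ lie in block $j$. In both $E(I)-E(J)$ and $E(TI)-E(TJ)$, the terms with $i<j$ vanish. The terms with $i>j$ have total norm at most
$$2\zeta^{j+1}/\eta=\zeta^j\eta\delta/4\le\zeta^j\eta\rho/4.$$
Therefore
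$$(1-\eta/4)\,\zeta^j\rho\le|E(I)-E(J)|\le(1+\eta/4)\,\zeta^j\rho,\qquad|E(TI)-E(TJ)|\le(1-3\eta/4)\,\zeta^j\rho .$$
Thus $E$ is injective and contracts $\mathcal P$ with the factor $1-\eta/2$. Since $\delta\le\rho\le1/\eta$ and $j$ differs from $\ell(I,J)/W$ by at most 1, its rate is $W/\log(1/\zeta)$. The numbers $K$ and $Q$ do not depend on $W$, so
$$\log(1/\zeta)=W/\kappa'+4\log W+O(1).$$
As $W$ grows the rate tends to $\kappa'>\kappa$. □

**Proof of Proposition 6:** Say that the head of a ground instance of a clause in $\mathcal P_0\cup\mathcal P_1$ depends directly on the atoms in its body. All variables of a clause occur in its head, so each atom depends directly on finitely many atoms. A $p$-atom depends directly only on $\mathit{ctl}$-atoms and on $p$-atoms with a smaller argument. A $\mathit{ctl}$-atom depends directly only on $\mathit{ctl}$-atoms with a smaller third argument. Hence there are no cycles, and each atom depends, directly or indirectly, on only finitely many atoms.

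We list the Herbrand base in stages, placing each atom after all atoms on which it depends. After each stage the list is finite.

At an odd stage take the first unlisted atom in some fixed enumeration. Append the unlisted atoms on which it depends in a suitable order, and then the atom itself.

At an even stage take the next number $q$ from a sequence in which every positive integer occurs infinitely often. Choose $h$ greater than all earlier choices and such that no atom of the form $p(\mathit{gate}(\cdot,\cdot,s^h(0)))$ has been listed. Outside itself, the $(q,h)$-chain depends only on $p(0)$ and on $\mathit{ctl}$-atoms, and these do not depend on the chain. Append those of them which are unlisted in a suitable order, and then $p(z_1),\dots,p(z_h)$.

The position in the resulting list is the required level mapping. □

**Proof of Proposition 7:** Let $S$ be a set of atoms of the chain. Write $y_n$ for the truth value of gate $n$ in $S$, with $y_n=0$ for $n\le0$. For a plan $\pi$ of positive depth, inspection of the clauses shows that
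$$T_{\mathcal P_a}(C_\pi\cup S)=C_{\pi^a}\cup S',\qquad\text{where }\pi^a(w)=\pi(aw). \tag{A5}$$
Here $S'$ is again a set of atoms of the chain, determined by the setting which $\pi$ assigns to the empty word. If this setting maps $n$ to $0$, $1$, $2$ or $3$, then gate $n$ has in $S'$ the value $1$, $y_{n-1}$, $1-y_{n-1}$ or $y_{n^*}$ respectively. If the setting is undefined at $n$, the value is $0$. We call the setting with constant value 1 the *shift*.

Let $\Phi$ be given by the plan $\pi$ of depth $t$, and put $o'=o-(3+\sigma)q$. For each position $j$ choose distinct words $u^j,v^j\in\{0,1\}^L$ which agree at all positions less than $j-\sigma$ and, subject to this, maximize $|\Phi(u^j)-\Phi(v^j)|$. Choose distinct binary words $w^1,\dots,w^L$ of length $q$.

We define a plan $\pi'$ of depth $t+3q$. It assigns the shift to all words of length less than $q$, and $\pi'(w^j0^{2q}w)=\pi(w)$ for all $j$ and all $w$ of length less than $t$. The settings at the words $w^j0^i$ with $0\le i<2q$ are described below and may depend on $j$. All other words receive the empty setting. Since $t+3q+o'+Lq\le h$, the plan $\pi'$ defines a cube $\Phi'$ at offset $o'$.

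Start from the interpretation $C_{\pi'}\cup\{p(z_{o'+iq}):x_i=1\}$, and apply the two programs in the order given by the letters of $w^j0^{2q}$. Statements about gates refer to those with index at most $h$. This causes no difficulty, because a gate reads only gates of smaller index.

1. The first $q$ steps are shifts. After them, gate $n_0=o'+(j+1)q$ has the value $x_j$. Note that $n_0$ is a multiple of $q$.

2. The next $q$ steps copy this value. Suppose that after $i<q$ of them the gates $n_0+i+rq$ with $0\le r<2^i$ have the value $x_j$. In the next step, let gate $n=n_0+i+1+rq$ copy gate $n-1$ if $0\le r<2^i$. If $2^i\le r<2^{i+1}$, let it copy gate $n^*=n_0+i+(r-2^i)q$. This establishes the same statement for $i+1$.

3. The next $q-1$ steps are shifts. Now the gates $o+(j-\sigma+r)q-1$ with $0\le r<2^q$ have the value $x_j$. As $2^q\ge2L$, they include gate $o+iq-1$ for every position $i\ge j-\sigma$.

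4. In the last step, for $1\le i\le L$, gate $o+iq$ receives the value $u^j_i$ if $x_j=0$ and the value $v^j_i$ if $x_j=1$. For $i<j-\sigma$ this is a constant. For $i\ge j-\sigma$ it is a Boolean function of the preceding gate, and all four such functions are available. All other gates receive the value 0.

By (A5) the control atoms now form the set $C_\pi$. The code of the final interpretation is therefore $\Phi(u^j)$ if $x_j=0$ and $\Phi(v^j)$ if $x_j=1$.

If $x$ and $x'$ first differ at position $j$, then $x_j\ne x'_j$. None of the $3q$ steps increases distances between codes, so
$$|\Phi'(x)-\Phi'(x')|^2\ \ge\ |\Phi(u^j)-\Phi(v^j)|^2\ =\ \max_{i\ge j-\sigma}\mathrm{hi}_i(\Phi).\qquad\square$$

**Proof of Theorem 6:** We first show that squared distances can be doubled. Let $\Phi$ be a cube at offset $o\ge4Lq$ with $\mathrm{lo}_j(\Phi)\ge g$ for all $j$. Apply Proposition 7 with $\sigma=0$ repeatedly, $L-1$ times in all.

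No $\mathrm{lo}_j$ decreases in such a step, so $\mathrm{lo}_L$ stays at least $g$. By Proposition 5, each step increases $\sum_{j<L}\mathrm{lo}_j$ by at least $g$. In the end this sum is at least $2(L-1)g$, so the resulting cube has $\mathrm{hi}_i\ge\mathrm{lo}_i\ge2g$ for some $i$. One further application with $\sigma=L$ gives a cube with $\mathrm{lo}_j\ge2g$ for all $j$. Its offset is
$$o-3q(L-1)-(3+L)q=o-4Lq.$$

Now let $n\ge1$. By Proposition 6 there are $h\ge(4n+1)Lq$ and $b$ such that the $(q,h)$-chain satisfies $\|p(z_i)\|=b+i$ for $1\le i\le h$. In this chain take the cube at offset $4nLq$ given by the plan of depth 0. By (3), all squared distances between its points are at least
$$g=\alpha^2\,2^{-2(b+(4n+1)Lq)/\kappa}.$$
Doubling $n$ times yields a cube at offset 0 in which all squared distances are at least $2^ng$. The interpretations underlying this cube differ only on atoms of the chain, whose levels exceed $b$. So (3) gives $2^ng\le\beta^22^{-2b/\kappa}$. The number $b$ cancels, and we obtain
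$$n\ \le\ 2\log(\beta/\alpha)+\frac{2(4n+1)Lq}{\kappa}.$$
Dividing by $n$ and letting $n$ tend to infinity gives $\kappa\le8Lq$. □
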